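# Exact Controller Synthesis for Timeline-based Games with Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timeline-based planning describes a system by state variables whose histories are constrained by synchronization rules. In a timeline-based game, a controller must fulfil every trigger of its rules against a hostile environment. An oversubscribed system cannot do this, and is judged by the share of requests it serves. We extend these games with *quotas*: lower bounds, imposed on the controller, on the long-run (lim inf) fraction of fulfilled triggers. Time is discrete, plays are infinite, and all moves are observed. We prove that deciding whether the quotas can be met exactly is 2EXPTIME-complete, provided that the counted rules are *tethered*, a syntactic condition that every rule satisfies when maximum durations are finite. Under the same condition, a finite-state controller can be synthesized in doubly exponential time whenever one exists, and the achievable thresholds form a closed, effectively semialgebraic set. Without the condition the problem is undecidable, even with one quota and one value of unbounded duration.

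## 1 Introduction

Timeline-based planning models a system as a collection of components, each passing through a sequence of activities called *tokens*. The components are coordinated by *synchronization rules*, which demand that every token of some kind, the *trigger*, be accompanied by other suitably placed tokens. The approach comes from space operations [17] and was formalized by Cialdea Mayer et al. [6]. Over discrete time, plan existence is EXPSPACE-complete [11], and both finite and infinite plans can be handled by automata [9].

*Timeline-based games* [12] add an environment that chooses what happens as well as when. Finding their winner is 2EXPTIME-complete. Acampora et al. [1] showed how to obtain a controller, by building a deterministic automaton of doubly exponential size and solving a reachability game on it.

In this theory, one unfulfilled trigger is as bad as any number of them. A spacecraft that receives more requests than it can serve needs a different specification, such as: obey the flight rules, serve 90% of the requests of one team, and serve 60% of those of another. The automaton of [1] cannot monitor this, because it stays finite by merging old triggers and forgetting how many there were. Counting them is a real obstacle. Unboundedly many triggers may be waiting at once, and whether they are ever fulfilled may depend on the infinite future.

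Quantitative games are well understood when the reward of a move is known as it is played. There are algorithms for ratio objectives [2], mean-payoff parity objectives [4], and conjunctions of mean-payoff or energy objectives [5, 7, 14, 20]. Arbitrary Boolean combinations of lim inf and lim sup mean-payoff objectives are undecidable [19]. For rewards that depend on the future, Tomita et al. [18] synthesize from approximations of the requirements. The closest exact result is by Forejt, Křetínský and Krčál [10], who treat a fragment of frequency LTL on Markov decision processes, where the environment is random rather than hostile.

In this paper, we solve timeline-based games with any number of quotas for the controller, in addition to ordinary system and domain rules. We use discrete time, infinite plays and full observation. The rules counted by the quotas must be *tethered*. For state variables as defined in [1], whose maximum durations are finite, this is no restriction. For such games we prove the following.

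- Deciding the winner is 2EXPTIME-complete. No tolerance on the thresholds is needed, and nothing is assumed about how often rules are triggered.
- In doubly exponential time, one can decide whether a finite-state controller exists, and build it. If the game is won, one exists for all strictly smaller thresholds.
- The achievable threshold vectors form a closed semialgebraic set, which can be computed.

If tethering is dropped, the problem is undecidable.

The proof first shows that the distant future affects the count only through one bit for each disjunct of a rule. This leads to games whose objectives combine ω-regular conditions with positive occurrences of ratio conditions, and we solve all such games exactly. As a by-product, we obtain exact two-player synthesis for a fragment of the logic of [10].

Section 2 defines the games. Section 3 builds automata that count fulfilled triggers, and Section 4 uses them to synthesize controllers. Section 5 proves the lower bounds, and Section 6 concludes.

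## 2 Timeline-based games with quotas

We adapt the definitions of [1, 12] to infinite plays. Numbers are written in binary. *Exponential* and *doubly exponential* mean $2^{p}$ and $2^{2^{p}}$, where $p$ is polynomial in the input size.

### 2.1 State variables, plans, synchronization rules

**Definition 1 (State variable).** A state variable $x$ has a finite domain $V_x$. Each value $v\in V_x$ has a nonempty set $T_x(v)$ of possible successors, integer duration bounds $1\le d_{\min}\le d_{\max}$, and a tag declaring it *controllable* or *uncontrollable*. We also allow $d_{\max}=\infty$.

A *timeline* for $x$ partitions $[0,\infty)$ into consecutive intervals with integer endpoints, its *tokens*. Tokens carry values and respect the successor sets and duration bounds. A last, infinite token is allowed if its value has $d_{\max}=\infty$. A *plan* consists of one timeline for each variable. We read it as an infinite word whose letter at time $n$, the *event* at $n$, lists the variables and values of the tokens that end or start at $n$.

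A *synchronization rule* has the form
$$a_0[x_0=v_0]\to E_1\vee\dots\vee E_h,$$
where each *statement* $E$ has the form $\exists a_1[x_1=v_1]\dots a_r[x_r=v_r]\,.\,\mathcal C$. The $a_i$ are *names*, and $\mathrm{start}(a_i)$ and $\mathrm{end}(a_i)$ are *terms*. We count $a_0$ among the names of every statement. The clause $\mathcal C$ is a conjunction of *atoms* $T\le_{l,u}T'$, meaning $l\le T'-T\le u$, with $l\in\mathbb N$ and $u\in\mathbb N\cup\{\infty\}$. We write $=$ for $\le_{0,0}$ and $\le$ for $\le_{0,\infty}$.

**Definition 2 (Fulfilment).** A *match* of $E$ maps its names to finite tokens of the prescribed variables and values so that all atoms hold. A *trigger* is a token with $x_0=v_0$. It is *fulfilled through* $E$ if some match of $E$ maps $a_0$ to it, and *fulfilled* if this happens for some statement of the rule. A plan *satisfies* the rule if all its triggers are fulfilled.

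### 2.2 Quotas and the game

For a plan and a rule $R$, let $\mathrm{trig}_R(n)$ be the number of triggers that start by time $n$. Let $\mathrm{ful}_R(n)$ be the number of these that are fulfilled, however late their witnesses occur.

**Definition 3 (Quota).** A *quota* consists of finitely many rules $R$, called *soft*, weights $\alpha_R,\beta_R\in\mathbb N$, and a threshold $\theta\in\mathbb Q$. Put
$$s(n)=\sum_R\alpha_R\,\mathrm{ful}_R(n),\qquad t(n)=\sum_R\beta_R\,\mathrm{trig}_R(n).$$
A plan *meets* the quota if $t$ is bounded or $\liminf_n s(n)/t(n)\ge\theta$.

With one rule and unit weights, a quota bounds the fraction of fulfilled triggers. If the denominator counts a rule that is triggered at every instant, it bounds the reward per time unit.

**Definition 4 (Game with quotas).** A game consists of *controlled* variables, owned by Charlie, *external* variables, owned by Eve, *system* rules, *domain* rules, and finitely many quotas. A plan is *winning* if it violates a domain rule, or if it satisfies all system rules and meets all quotas.

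The players build a plan in rounds. There is a starting round at time $0$, and an ending round followed by a starting round at every later time. In each round Charlie moves first, and both moves are observed.

In an ending round, Charlie chooses which controllable tokens end, and Eve which uncontrollable ones. A token cannot end before its minimum duration and must end at its maximum duration. In a starting round, the owner of each variable without a running token chooses its next value, respecting $T_x$. Moves may be empty, so the wait moves of [1] are spelled out one time unit at a time.

A strategy maps histories to moves. Charlie *wins* if he has a strategy all of whose plays produce winning plans. A *finite-state controller* is such a strategy implemented by a finite transducer.

### 2.3 Tethered rules

As in [1], we add to each statement the atoms $\mathrm{start}(a)\le_{d_{\min},d_{\max}}\mathrm{end}(a)$ for its names, and rewrite all atoms as *constraints* $T-T'\le\kappa$ with $\kappa\in\mathbb Z$. Infinite bounds are discarded.

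Draw an edge from $T$ to $T'$ for each such constraint. Two terms are *rigidly linked* if they lie in the same strongly connected component of this graph. Identifying the two terms of each name gives a graph on names. The strongly connected component of $a_0$ in the latter graph is the *core* of $E$. We write $E^\circ$ for the statement restricted to the core. A cycle of terms through a core term stays in the core, so rigid links between core terms are the same in $E$ and in $E^\circ$.

**Definition 5 (Tethered rule).** A statement is *tethered* if any two core terms are joined by a sequence of core terms in which consecutive terms are rigidly linked or belong to the same name. A rule is tethered if all its statements are.

If the core values have finite maximum durations, then the two terms of each core name are rigidly linked, and hence so are all core terms. Thus every rule is tethered when maximum durations are finite. Rules whose original atoms all have finite upper bounds are tethered too, whatever the durations.

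For example, consider
$$\begin{aligned}a[x=\mathsf{Observe}]\to{}&\exists b[y=\mathsf{Clear}]\,c[z=\mathsf{Downlink}]\,.\\&\mathrm{start}(b)\le\mathrm{start}(a)\wedge\mathrm{end}(a)\le\mathrm{end}(b)\wedge\mathrm{end}(a)\le\mathrm{start}(c).\end{aligned}$$
Its core is $\{a,b\}$. The rule is tethered if $\mathsf{Clear}$ has a finite maximum duration. The downlink may come arbitrarily late.

## 3 Deterministic automata for counting triggers

We first build automata for arbitrary rules on infinite plans, using a variant of the matching structures of [1]. We then show how to count the fulfilled triggers of tethered rules.

### 3.1 Partial matches

Fix a rule, and let $W$ be one more than the sum of the absolute values of the constants in its constraints.

**Definition 6 (Partial match).** A *partial match* of $E$ at time $n$ is a map $f$ from terms to $\{0,\dots,n\}\cup\{\infty\}$ such that:

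1. for each name $a[x=v]$, the pair $(f(\mathrm{start}(a)),f(\mathrm{end}(a)))$ either is $(\infty,\infty)$ or gives the endpoints of a token with $x=v$ that starts by time $n$, with its end replaced by $\infty$ if it is later than $n$;
2. for each constraint $T-T'\le\kappa$ with $f(T')$ finite, $\min(f(T),n+1)-f(T')\le\kappa$.

It is *complete* if it never takes the value $\infty$. Its *summary* records, for each term $T$, either that $f(T)=\infty$ or the number $\min(n-f(T),W)$.

Complete partial matches are matches. Replacing all times after $n$ by $\infty$ turns a match, or a partial match at a later time, into a partial match at time $n$.

Every partial match at time $n+1$ therefore arises from one at time $n$ by assigning $n+1$ to some infinite terms. Which assignments are allowed depends only on the old summary and the new event. Indeed, the event decides condition 1, and constraints between previously finite terms have already been checked. In every other constraint, an age of at least $W$ decides the inequality regardless of its exact value.

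The *profile* of a trigger at time $n$ lists, for each statement, the summaries of the partial matches that map $a_0$ to that trigger. The *blank profile* does the same for partial matches with $f(\mathrm{start}(a_0))=\infty$. Each profile is updated deterministically by the next event, and the profile of a new trigger is obtained from the blank profile.

There are doubly exponentially many possible profiles, but few can coexist. The proof uses closure under a majority operation, a standard tool in constraint satisfaction [13].

**Lemma 1.** *At any time in any plan, the triggers started so far have at most exponentially many different profiles.*

*Proof.* Fix a statement $E$. We claim that the pointwise median $g$ of three partial matches $f_1,f_2,f_3$ is a partial match. The pairs allowed by condition 1 form a chain in the componentwise order, so $g$ selects one of them. Condition 2 is preserved by decreasing the value of $T$ and increasing that of $T'$. At least two of the $f_i$ have $f_i(T)\ge g(T)$, and at least two have $f_i(T')\le g(T')$. One of them has both properties, which proves the claim.

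List chronologically the triggers that have a partial match of $E$. Let $\tau_1<\tau_2<\tau_3$ be in the list, with partial matches $f_1,f_2,f_3$, and suppose that $f_1$ and $f_3$ have the same summary. Their median with $f_2$ maps $a_0$ to $\tau_2$. Each of its values lies between those of $f_1$ and $f_3$, so it has that summary too.

Hence each summary occurs on an interval of the list. If $E$ has $\sigma_E$ possible summaries, the $E$-components of the profiles take at most $2\sigma_E+2$ values, including the empty one. There are thus at most $\prod_E(2\sigma_E+2)$ profiles, and this number is exponential. ∎

Call a started trigger *pending* if it has no complete partial match yet. The automaton of the rule stores the blank profile, the set $P$ of profiles of pending triggers, and a subset $O\subseteq P$. On each event it updates all profiles, adds to $P$ the profile of a new trigger, and deletes the profiles containing a complete summary. Whenever $O$ is then empty, it is reset to $P$, as in the breakpoint construction [16].

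**Lemma 2.** *For every rule $R$, one can build in doubly exponential time a deterministic automaton with two sets of transitions, $\mathit{All}_R$ and $\mathit{Many}_R$. A plan satisfies $R$ iff its run uses $\mathit{All}_R$ infinitely often. It has infinitely many fulfilled triggers iff its run uses $\mathit{Many}_R$ infinitely often.*

*Proof.* Let $\mathit{All}_R$ be the transitions that reset $O$, and $\mathit{Many}_R$ those that delete a profile. If all triggers are fulfilled, $O$ empties after every reset. If some trigger is not, its profile stays in $O$ forever after any reset that follows its start. Deletions occur exactly when some triggers cease to be pending, and only finitely many do so at once. By Lemma 1, the states that occur on plans have descriptions of exponential length. ∎

### 3.2 Counting fulfilled triggers

Call a statement *live* in a plan if infinitely many triggers are fulfilled through it. Apart from finitely many triggers, this one bit accounts for everything outside the core.

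**Lemma 3.** *If $E$ is live, then all but finitely many of the triggers fulfilled through $E^\circ$ are fulfilled through $E$.*

*Proof.* Consider an edge from a name $a$ to a name $b$, given by a constraint with constant $\kappa$. If a match sends $a$ to a token starting after time $n$, it sends $b$ to a token ending after $n-\kappa$. Only finitely many finite tokens start before any given time. By induction along paths, if the trigger of a match is sufficiently late, all names reachable from $a_0$ are sent to tokens starting as late as we wish. This holds for both $E$ and $E^\circ$.

Call a name *late* if it is reachable from the core but is outside it, and *early* if it is not reachable from the core. Order the three classes as early, core, late. In every constraint $T-T'\le\kappa$ between different classes, $T$ belongs to the earlier class.

Fix a match $f$ of $E$, and let $g$ be a match of $E^\circ$. Use $f$ on the early names and $g$ on the core. If the trigger of $g$ is sufficiently late, the constraints between these two classes hold.

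Since $E$ is live, it has matches $f'$ with arbitrarily late triggers. Use one of them on the late names. If its trigger is late enough, all constraints entering the late class hold. Constraints within a class hold because the class is assigned by a single match. We obtain a match of $E$ with the trigger of $g$. ∎

The next lemma is the only place where tethering is needed.

**Lemma 4.** *If $E$ is tethered, then at any time at most exponentially many started triggers have an incomplete partial match of $E^\circ$.*

*Proof.* Let $f$ be such a partial match at time $n$, and consider a class of rigidly linked terms. If $f$ is finite on the whole class, summing constraints along simple paths shows that its values there differ by at most $W$. Otherwise, let $T$ be a finite term in the class. Take a simple path to $T$ from an infinite term, and sum condition 2 starting at the last infinite term on it. This gives $f(T)\ge n+1-W$.

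By tethering, a sequence of distinct terms $T_1=\mathrm{start}(a_0),T_2,\dots$ as in Definition 5 leads to an infinite term. Cut it at the first $T_i$ whose rigid class or whose name contains an infinite term. Then $T_1,\dots,T_i$ are all finite.

There are at most $W$ possibilities for $f(T_i)$ if its class contains an infinite term. Otherwise $f(T_i)$ is the start of the running token of a known variable. For $j<i$, the value $f(T_{j+1})$ leaves at most $2W+1$ possibilities for $f(T_j)$ if the terms are rigidly linked, and only one if they belong to the same name.

If $E^\circ$ has $r$ terms, there are at most $r^r$ sequences. Hence $f(T_1)$ has at most $(r(2W+1))^r$ possible values. ∎

For a set $L$ of statements, let $R_L$ have the same trigger as $R$, and as its statements the cores $E^\circ$ of those statements of $R$ that belong to $L$. The *counting automaton* for $(R,L)$ stores the blank profile of $R_L$ and the *multiset* of nonempty profiles of its pending triggers. At each step, it outputs the number of triggers that acquire their first complete partial match.

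**Theorem 1 (Counting).** *For a tethered rule $R$, each counting automaton can be built in doubly exponential time and has at most exponential outputs. If $L$ contains exactly the live statements of $R$ in a plan, the sum of the outputs up to time $n$ differs from $\mathrm{ful}_R(n)$ by at most a constant depending on the plan.*

*Proof.* By Lemma 4, the multiset has at most exponential size, which gives the first claim. A trigger with an empty profile is never fulfilled. So every fulfilled trigger of $R_L$ that starts by time $n$ has either been counted or is in the multiset, and the sum differs from $\mathrm{ful}_{R_L}(n)$ by a bounded amount.

Statements that are not live fulfil finitely many triggers. Together with Lemma 3, this shows that $R$ and $R_L$ have the same fulfilled triggers, with finitely many exceptions. ∎

## 4 Controller synthesis

Theorem 1 provides several deterministic counts, of which one is correct. Which one is decided only in the limit, and both players can influence it. We now solve games of this kind.

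### 4.1 From the automata to the arena

An *arena* is a finite directed multigraph without dead ends, with an initial vertex and with its vertices divided between Charlie and Eve. The owner of the current vertex chooses the next edge.

**Definition 7 (Ratio game).** A *ratio game* consists of an arena $H$, sets of edges $F_1,\dots,F_\ell$, pairs $(s_1,t_1),\dots,(s_k,t_k)$ of functions from edges to $\mathbb N$, and a Boolean formula $\Phi$. The atoms of $\Phi$ are $\mathrm{Inf}(F_i)$, stating that $F_i$ is used infinitely often, and $X_1,\dots,X_k$. The atoms $X_j$ occur only positively.

We assume $k\ge1$ and extend $s_j$ and $t_j$ additively to paths. For a real number $\vartheta$, a play satisfies:

- $B_j(\vartheta)$ if $s_j-\vartheta t_j$ is bounded below on its prefixes;
- $Q_j(\vartheta)$ if it satisfies $B_j(\vartheta')$ for every rational $\vartheta'<\vartheta$.

Thus $Q_j(\vartheta)$ holds iff $t_j$ is bounded or $\liminf s_j/t_j\ge\vartheta$. Also, $B_j(\vartheta)$ implies $Q_j(\vartheta)$. Neither condition is affected by bounded changes to the sums.

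For $\theta\in\mathbb R^k$, the objectives $\Phi[B(\theta)]$ and $\Phi[Q(\theta)]$ interpret $X_j$ as $B_j(\theta_j)$ and $Q_j(\theta_j)$, respectively. We write $\theta'<\theta$ for strict inequality in every coordinate.

Given a timeline-based game with tethered soft rules, start from the arena of legal moves. Its vertices record the current values, the ages of the running tokens up to the largest finite duration bound, and the moves already made at the current time. Take its product with:

- the automata of Lemma 2 for all system and domain rules;
- the automata of Lemma 2 for each statement of a soft rule, viewed as a rule on its own;
- the counting automata for all soft rules $R$ and all sets $L$ of soft statements.

The automata advance on the last move of each time unit. For each quota $i$ and each $L$, let $s_{i,L}$ be the $\alpha$-weighted sum of the outputs of the counting automata for $L$. Let $t_{i,L}$ be the $\beta$-weighted number of new triggers. Give this pair the threshold of quota $i$, and put
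$$\Phi=\bigwedge_{R\text{ domain}}\mathrm{Inf}(\mathit{All}_R)\ \to\ \Big(\bigwedge_{R\text{ system}}\mathrm{Inf}(\mathit{All}_R)\wedge\bigvee_L\big(\mathrm{Live}_L\wedge\bigwedge_iX_{i,L}\big)\Big),$$
where $\mathrm{Live}_L$ says that $\mathrm{Inf}(\mathit{Many}_E)$ holds exactly for the statements $E\in L$.

By Lemma 2 and Theorem 1, a play satisfies $\Phi[Q(\theta)]$ iff its plan is winning. The product has exponentially many factors of doubly exponential size, so it is doubly exponential. The numbers $k$ and $\ell$, the weights, and the size of $\Phi$ are at most exponential.

### 4.2 From Boolean combinations to conjunctions

Fix an arbitrary ratio game with $N$ edges. After every edge, let Charlie *waive* any set of indices $j$. For a waived index, the edge contributes nothing to $s_j$ or $t_j$. In $\Phi$, replace $X_j$ by "$j$ is waived finitely often".

The resulting condition depends only on which of $k+\ell$ sets of edges are used infinitely often. The standard latest appearance record turns it into a parity condition, under which the greatest priority seen infinitely often must be even. We obtain an arena $H'$ with $N'\le N\,2^{\mathrm{poly}(k+\ell)}$ edges and $O(k+\ell)$ priorities. On $H'$, counting only unwaived contributions, define
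$$\mathbf B(\theta)=\text{parity}\wedge\bigwedge_jB_j(\theta_j),\qquad\mathbf Q(\theta)=\text{parity}\wedge\bigwedge_jQ_j(\theta_j).$$

**Lemma 5.** *(a) If Charlie wins $\Phi[B(\theta)]$ on $H$, he wins $\mathbf B(\theta)$ on $H'$. (b) A strategy winning $\mathbf B(\theta)$ or $\mathbf Q(\theta)$ on $H'$ yields one winning $\Phi[B(\theta)]$ or $\Phi[Q(\theta)]$, respectively, on $H$. This translation preserves finite memory and computability.*

*Proof.* (a) Charlie follows his strategy, and waives $j$ exactly when the counted sum of $s_j-\theta_jt_j$ would otherwise become negative. All counted sums stay nonnegative.

Since there are finitely many edges, each waiver of $j$ increases the gap between the counted and the true sum by at least a fixed positive amount. If the true sum is bounded below, this gap eventually makes further waivers unnecessary. So $B_j(\theta_j)$ on the true sum implies that $j$ is waived finitely often. By positivity of $\Phi$, the parity condition holds.

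(b) Charlie simulates $H'$ in his memory. If $j$ is waived finitely often, the counted and true sums differ by a bounded amount, so the condition on $j$ holds for the true sums. The claim again follows by positivity. ∎

The proof of (a) does not apply to $Q$, since a play that meets a ratio exactly may have an unbounded shortfall. We bridge this gap next.

### 4.3 Reaching the exact thresholds

First consider a subgraph of $H'$ with a start vertex, and ignore who owns the vertices. A *family* is a nonempty set of simple cycles whose union is strongly connected, reachable, and has an even greatest priority. It is *feasible at* $\theta$ if there are reals $x_C>0$, one for each of its cycles, such that
$$\sum_Cx_C\,\big(s_j(C)-\theta_jt_j(C)\big)\ge0\qquad\text{for all }j.\tag{1}$$
Feasibility is preserved when $\theta$ decreases.

**Lemma 6.** *(a) For rational $\theta$, some play satisfies $\mathbf B(\theta)$ iff some family is feasible at $\theta$. The play can then be chosen ultimately periodic.*

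*(b) For real $\theta$, the following are equivalent:*

1. *some play satisfies $\mathbf Q(\theta)$;*
2. *for each rational $\theta'<\theta$, some play satisfies $\mathbf B(\theta')$;*
3. *one family is feasible at all $\theta'<\theta$.*

*Proof.* (a) Take a play satisfying $\mathbf B(\theta)$, and discard a prefix so that all remaining edges recur. Choose infinitely many visits to one vertex, with all recurring edges traversed between consecutive chosen visits. After scaling, the vectors of sums at these visits are integral and bounded below. By Dickson's lemma, one is dominated by a later one. Decomposing the closed walk between them into simple cycles gives a feasible family.

Conversely, if (1) has a positive solution, it has a positive integer one. Euler's theorem gives a closed walk that traverses each cycle $C$ with multiplicity $x_C$. Reach this walk and repeat it forever.

(b) Clearly 1 implies 2. Fix rational vectors $\theta^1<\theta^2<\cdots$ converging to $\theta$. There are finitely many families, so if 2 holds, one of them is feasible at infinitely many $\theta^i$. This gives 3.

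Assume 3. For each $i$, part (a) gives a closed walk $w_i$ for $\theta^i$ that covers the family. Start all these walks at the same vertex, put $m_i=i\,(1+\max_jt_j(w_{i+1}))$, and consider a play ending in $w_1^{m_1}w_2^{m_2}\cdots$. It satisfies the parity condition.

Fix $j$ and $\vartheta<\theta_j$. If $t_j$ vanishes on the family, then $s_j-\vartheta t_j$ is eventually nondecreasing. Otherwise $t_j(w_i)\ge1$ for all $i$. So there is $\eta>0$ such that, for all large $i$, each copy of $w_i$ adds at least $\eta$ to $s_j-\vartheta t_j$. An unfinished copy of $w_{i+1}$ subtracts at most $|\vartheta|\,t_j(w_{i+1})$, which is less than $\eta m_i$ for large $i$. Hence the sum is bounded below, which proves 1. ∎

We pass to two players by the edge-splitting argument of Kopczyński [15], also used in [20]. A *positional* strategy of Eve selects one outgoing edge at each of her vertices.

**Lemma 7.** *Let the objective be $\mathbf B(\theta)$ with $\theta$ rational, or $\mathbf Q(\theta)$ with $\theta$ real. Charlie wins from a vertex iff every positional strategy of Eve admits a winning play from it. For $\mathbf B(\theta)$, he then has a finite-state winning strategy. For $\mathbf Q(\theta)$ with $\theta$ rational, a program computing a winning strategy can be constructed.*

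*Proof.* Necessity is clear. Both objectives ignore finite prefixes. Both are also preserved by interleaving two winning plays: a prefix sum of the interleaving is the sum of two prefix sums, and its greatest recurring priority is the larger of two even numbers.

We prove sufficiency by induction on the number of edges leaving Eve's vertices. If Eve has no choice, Charlie follows the play given by Lemma 6.

Otherwise, choose a vertex $z$ at which she has a choice, and split its outgoing edges into two nonempty parts. This gives arenas $H_1$ and $H_2$. By induction, Charlie wins from the given vertex in both, with strategies $\sigma_1$ and $\sigma_2$. If he does not win from $z$ in some $H_i$, then $\sigma_i$ never visits $z$, so it wins in the whole arena.

In the remaining case, he follows $\sigma_1$ until $z$ is reached, if it ever is. From then on he maintains two plays from $z$, one in each $H_i$, each following a winning strategy. Whenever Eve leaves $z$ by an edge of $H_i$, he resumes the play in $H_i$. The actual play ends either in a tail of one winning play or in an interleaving of two, so it is winning.

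This construction preserves finite memory. For rational $\theta$ it is effective: the case distinctions are decidable by Lemma 6 and the first-order theory of the reals, and the walks $w_i$ can be found by linear programming. ∎

For rational thresholds, one small perturbation can replace all $\theta'<\theta$. Let $w\ge1$ bound the edge values of all $s_j,t_j$ and the absolute values of the numerators and denominators of $\theta$. Put
$$\Lambda=(3kN'w^2)^k,\qquad\varepsilon_0=1/(2\Lambda),$$
and let $\theta-\varepsilon$ denote subtraction of $\varepsilon$ from every coordinate.

**Lemma 8.** *For rational $\theta$, Charlie wins $\mathbf Q(\theta)$ iff he wins $\mathbf B(\theta-\varepsilon_0)$.*

*Proof.* The forward implication holds by definition. For the converse, by Lemmas 6 and 7, it suffices to show that a family feasible at $\theta-\varepsilon_0$ is feasible at $\theta-\varepsilon$ whenever $0<\varepsilon\le\varepsilon_0$.

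Write system (1) for $\theta-\varepsilon$ as $A(\varepsilon)x\ge0$, with row $j$ multiplied by the denominator of $\theta_j$. Each entry is an integer polynomial in $\varepsilon$ whose coefficients have absolute values summing to at most $3N'w^2$. There are $k$ rows, so the corresponding sum for any minor is at most $\Lambda$. On $(0,\varepsilon_0]$, the lowest nonzero term of such a polynomial outweighs all the others together. Hence every minor has constant sign on this interval.

These signs determine feasibility. Indeed, the cone $\{(x,y)\ge0: Ax-y=0\}$ is generated by its extreme rays. These are the nonnegative kernel vectors of $[A\mid -I]$ supported on minimal dependent sets of columns. By Cramer's rule, these sets and the sign patterns of their kernel vectors are determined by the signs of the minors of $A$. Finally, a solution with $x>0$ exists iff each coordinate of $x$ lies in the support of some extreme ray. ∎

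### 4.4 Computing the winning strategy

It remains to solve $\mathbf B(\theta)$. We use the following result of Jurdziński, Lazić and Schmitz.

**Small hypercube property [14].** *Consider an arena with $n$ edges labelled by vectors in $\{-u,\dots,u\}^d$, where $u\ge1$. If Charlie can ensure that the prefix sums of every play are bounded, then he can keep them in $[-b,b]^d$, for an explicit $b=(2nu)^{O(d^3)}$.*

The normal form assumed in [14] is obtained by subdividing edges. Our reduction follows the treatment of energy parity games in [5, 7].

**Lemma 9.** *Let $\theta$ be rational, and scale the functions $s_j-\theta_jt_j$ to integers of absolute value at most $u$, where $u\ge1$. In time $(2N'u)^{\mathrm{poly}(k+\ell)}$, one can decide whether Charlie wins $\mathbf B(\theta)$ and, if so, construct a finite-state winning strategy.*

*Proof.* To these $k$ coordinates add one for each odd priority, decremented by the edges of that priority. After each edge, insert a chain of Charlie's vertices with self-loops. For each of the first $k$ coordinates, there is a vertex whose loop decrements it. If the edge has an even priority, then for each smaller odd priority there is also a vertex whose loop increments its coordinate.

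A play with bounded sums leaves every inserted loop, so it projects to a play of $H'$. In that play the original sums are bounded below, and every recurring odd priority is exceeded by a recurring even one. Thus it satisfies $\mathbf B(\theta)$.

Conversely, suppose Charlie wins $\mathbf B(\theta)$. By Lemma 7 he has a finite-state winning strategy. In its product with $H'$, every reachable closed walk has nonnegative weights and an even greatest priority. So there is a constant $C$ such that every segment of a play has weights at least $-C$, and a segment without even priorities above an odd priority $q$ contains $q$ at most $C$ times. Charlie uses the loops to lower positive values of the first $k$ coordinates to zero, and to restore the other coordinates to zero whenever possible. All sums stay bounded.

By the small hypercube property, it now suffices to solve the safety game whose positions record a vertex and a vector in $[-b,b]^d$, where $d=O(k+\ell)$. Its size is within the stated bound, and a positional winning strategy in it gives the required finite-state strategy. ∎

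**Theorem 2 (Ratio games).** *Consider a ratio game with $N$ edges and objective $\Phi[Q(\theta)]$, where $\theta$ is rational and $w$ is as above.*

1. *The winner can be decided in time $|\Phi|\,(2Nw)^{\mathrm{poly}(k+\ell)}$. Within the same time, one can decide whether a finite-state winning strategy exists, and construct one.*
2. *If Charlie wins, a program computing a winning strategy can be constructed, and he has a finite-state winning strategy for every rational $\theta'<\theta$.*
3. *The real threshold vectors for which he wins form a closed semialgebraic set, whose description can be computed.*

*Proof.* For real $\theta$, each of the following assertions implies the next, and the last implies the first:

- Charlie wins $\Phi[Q(\theta)]$;
- he wins $\Phi[B(\theta')]$ for every rational $\theta'<\theta$;
- he wins $\mathbf B(\theta')$ for every rational $\theta'<\theta$;
- he wins $\mathbf Q(\theta)$.

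The four implications use, in order, positivity of $\Phi$, Lemma 5(a), Lemmas 6(b) and 7, and Lemma 5(b).

Lemmas 8 and 9 now decide the winner in the stated time, and Lemmas 5(b) and 7 give item 2. The third assertion shows that the set in item 3 is closed. By Lemmas 6(b) and 7, this set is defined by a first-order formula over the reals: for each of Eve's finitely many positional strategies, one of finitely many families is feasible at all $\theta'<\theta$. Quantifier elimination completes item 3.

It remains to treat finite-state strategies. We claim that one wins $\Phi[Q(\theta)]$ iff Charlie wins $\mathbf B(\theta)$, so that Lemma 9 applies. The backward implication follows from Lemmas 7 and 5(b).

For the forward one, let a finite-state strategy $\sigma$ win $\Phi[Q(\theta)]$. By Lemma 5(a), it suffices to show that it wins $\Phi[B(\theta)]$. Suppose that some play of $\sigma$ violates this objective. Let $K$ be its set of recurring edges in the product of $H$ and $\sigma$, and let $J$ be the set of indices for which it violates $B_j(\theta_j)$. For every $j\in J$, the set $K$ contains a cycle on which $s_j/t_j<\theta_j$.

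Build another play that eventually stays in $K$, and alternates between traversing all of $K$ and repeating each of these cycles in turn. Repeat the cycle for $j$ until the ratio of the whole prefix is below a fixed number lying strictly between the cycle's ratio and $\theta_j$. This play satisfies the same $\mathrm{Inf}$ atoms and violates $Q_j(\theta_j)$ for all $j\in J$. By positivity it violates $\Phi[Q(\theta)]$, a contradiction. ∎

Applying Theorem 2 to the arena of Section 4.1 gives our main result.

**Theorem 3 (Exact synthesis).** *For timeline-based games with quotas whose soft rules are tethered, and in particular whenever maximum durations are finite, the following hold.*

1. *The winner can be decided in doubly exponential time.*
2. *In doubly exponential time, one can decide whether a finite-state controller exists, and construct one.*
3. *If Charlie wins, a program computing a winning strategy can be constructed, and finite-state controllers exist for all strictly smaller rational thresholds.*
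4. *The achievable real threshold vectors form a closed semialgebraic set, whose description can be computed.*

Items 1 and 2 are different questions. Suppose that a system rule demands maintenance infinitely often, and each maintenance loses one trigger of a rule that is triggered at every instant. Charlie meets threshold $1$ by making maintenance ever rarer, but no finite-state controller does.

Theorem 2 also applies to temporal logic. The logic fLTL$_{\setminus\mathbf{GU}}$ of [10] has negation only on propositions, and forbids until inside globally and frequency operators. Its operator $\mathbf G^{\ge p}_{\inf}\varphi$ says that $\varphi$ holds with lim inf frequency at least $p$.

**Corollary 1.** *Two-player games on finite arenas with fLTL$_{\setminus\mathbf{GU}}$ objectives whose frequency operators all have the form $\mathbf G^{\ge p}_{\inf}$ can be solved in doubly exponential time.*

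*Proof.* By [10, Theorem 2 and Section 4.2], the formula translates in doubly exponential time into a deterministic automaton. Its acceptance condition has exponential size and is a positive combination of Büchi, co-Büchi and mean-payoff conditions. The latter have natural rewards of at most doubly exponential magnitude, and inherit their comparison and type of limit from the frequency operators. The product with the arena is therefore a ratio game with all $t_j=1$. ∎

## 5 Lower bounds

Hardness for finite plays is proved in [12]. Since our winning condition is different, we include the standard encoding.

**Theorem 4.** *Deciding the winner of a game with tethered soft rules is 2EXPTIME-complete. Hardness holds with unit durations, no domain rules and no quotas.*

*Proof.* The upper bound is Theorem 3. For hardness, we reduce from acceptance by alternating Turing machines in exponential space [3]. Assume that every computation reaches an accepting or rejecting state, and that accepting configurations then repeat forever. Assume also that choices are binary and change only the state.

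Write configurations as consecutive blocks of exponential length $M$, each beginning with a separator, with the state attached to the scanned cell. For $n>M$, the symbol at position $n$ is determined by those at $n-M-1$, $n-M$ and $n-M+1$, together with one bit if the middle symbol carries a choice state.

Charlie writes these symbols on a variable whose domain omits the rejecting states. Eve writes bits on a second variable. A third variable has the single value $\mathsf{tick}$. A fourth, owned by Charlie, has a value $\mathsf{first}$ that is no value's successor and so can occur only at time $0$.

There is one system rule, triggered by $\mathsf{tick}$. For a trigger at time $n\le M$, its statements prescribe the symbol of the initial block, or the next separator, according to the distance from a $\mathsf{first}$ token. One interval atom covers the blank part of the tape. For $n>M$, the statements enumerate the three earlier symbols and the permitted new symbol. A universal choice must follow Eve's bit at time $n-1$, while either existential choice is permitted.

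With binary constants, the rule has polynomial size. Charlie can satisfy it iff the machine accepts. ∎

Finally, we show that tethering cannot be dropped. One long token can let a late event decide the fate of arbitrarily many triggers, and this can happen repeatedly. We use it to let Charlie challenge a simulated counter machine, in the style of [8, 19].

**Theorem 5.** *Without tethering, deciding the winner is undecidable. This holds with no system rules, one quota requiring half the triggers of one rule, atoms using only $=$ and $\le$, and one value of unbounded duration.*

*Proof.* Take a deterministic two-counter machine started with empty counters. Each state has either one transition, an increment or a no-op, or two transitions, a zero test and a decrement of the same counter. We may assume that:

- the first transition $\iota$ is a no-op from a state that is never re-entered;
- every zero test or decrement is followed by a no-op;
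- the halting state has a no-op self-loop $h$.

Let $\Delta(r)\in\mathbb Z^2$ be the effect of transition $r$. Let $\lambda(r)$ be the $i$th unit vector if $r$ tests counter $i$ for zero, its negative if $r$ decrements counter $i$, and zero otherwise. For a control path $r_1\dots r_m$ beginning with $\iota$, put
$$e=\lambda(r_m)\cdot\sum_{j\le m}\Delta(r_j).$$
If the path is a legal computation, then $e\le0$. If $r_m$ is its first illegal transition, then $e\ge1$.

*The game.* There are three variables.

- The variable $z$ has one value $\mathsf{tick}$, of duration $1$.
- Eve's variable $x$ has values $(r,1)$ and $(r,2)$, of duration $1$. It follows control paths, spending two time units on each transition, and may restart at $(\iota,1)$ at any time.
- Charlie's variable $y$ alternates between the controllable values $\mathsf{run}$, of any positive duration, and $\mathsf{stop}$, of duration $2$.

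Two domain rules say that the starts of $(\iota,1)$ tokens are exactly the ends of $\mathsf{stop}$ tokens. The soft rule has trigger $a[z=\mathsf{tick}]$. For all transitions $r\ne h$ and $r'$, and each $i\in\{1,2\}$ with $i\le1+\lambda(r')\cdot\Delta(r)$, it has the statement
$$\begin{aligned}&\exists b[x=(r,i)]\ c[y=\mathsf{run}]\ d[x=(r',2)]\,.\ \mathrm{start}(a)=\mathrm{start}(b)\\&\quad\wedge\ \mathrm{start}(c)\le\mathrm{start}(a)\ \wedge\ \mathrm{end}(a)\le\mathrm{end}(c)\ \wedge\ \mathrm{end}(d)=\mathrm{end}(c).\end{aligned}$$

A *phase* is a finite $\mathsf{run}$ token together with the next $\mathsf{stop}$ token. Its *balance* is the number of its fulfilled triggers minus half its length.

Suppose that the $\mathsf{run}$ token covers exactly the path $r_1\dots r_m$. Each $r_j\ne h$ then contributes $1+\lambda(r_m)\cdot\Delta(r_j)$ fulfilled triggers, and nothing else contributes. The balance is therefore
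$$e-1-\#\{j:r_j=h\}.\tag{2}$$
If a $\mathsf{run}$ token ends in the middle of a transition, or never ends, none of its triggers is fulfilled.

*The machine halts, after $p$ transitions.* Eve plays $h$ until the first $\mathsf{stop}$ token ends, and restarts the true computation after every $\mathsf{stop}$ token. The domain rules hold. If there are finitely many phases, the fraction of fulfilled triggers tends to $0$. Otherwise, by (2), a phase of length $q$ has balance at most $-q/(2p+2)$. This bound also holds for phases with no fulfilled trigger. In both cases the quota fails.

*The machine does not halt.* Charlie begins with $\mathsf{stop}$ and keeps a limit $K$, initially $1$. He ends each $\mathsf{run}$ token immediately after its first illegal transition, unless a *timeout* occurs first. A timeout occurs once at least $K$ transitions have been played and the last one has $\lambda=0$. He then ends the token and increments $K$.

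Assume that the domain rules hold, since otherwise Charlie wins. Every $\mathsf{run}$ token then covers a control path from $\iota$ of at most $K+1$ transitions, and $h$ does not occur in it. By (2), a phase ended by an illegal transition has nonnegative balance, and one ended by a timeout has balance $-1$.

By time $n$ there have been $O(\sqrt n)$ timeouts, so the current phase also has length $O(\sqrt n)$. Hence at least $n/2-O(\sqrt n)$ of the triggers started by time $n$ are fulfilled, and the quota is met.

Thus Charlie wins iff the machine does not halt. ∎

## 6 Conclusions

Timeline-based games can give exact long-run service guarantees within the same complexity class as all-or-nothing specifications, as long as the counted rules are tethered. This covers all rules over state variables with finite maximum durations. The trade-offs between quotas can be computed, and their boundary is attained. A single value of unbounded duration, used in an untethered rule, is enough for undecidability.

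Several questions remain. Tethering is a sufficient condition, and we have not classified the individual untethered rules. We have imposed quotas only on the controller, and using them as assumptions on the environment would introduce negated ratio conditions, which Theorem 2 does not cover. Finally, our algorithms build the arena explicitly. An implementation would probably need symbolic representations of both the profiles and the sums.
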